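# A coordinatewise proof of the linear rate for finding Nonlinear Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

R. Polyak showed that the extra pseudo-gradient (EPG) method converges to a Nonlinear Equilibrium (NE) with global Q-linear rate, provided the pseudo-gradient is Lipschitz continuous and the price and resource operators are strongly monotone at the equilibrium. We give a shorter proof. Since the feasible set is a nonnegative orthant, both projections of an EPG step can be removed at once by an inequality between three real numbers, which is checked by looking at their signs. What remains is the computation for an unconstrained problem. We obtain all of Polyak's bounds for the EPG method, with a smaller ratio and for a longer interval of step lengths. The same inequality gives convergence for monotone Lipschitz operators whenever an NE exists.

**Keywords:** Nonlinear Equilibrium, Extragradient method, Complementarity, Positive part, Q-linear rate.

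## 1 Introduction

In a linear programming (LP) model of resource allocation, the prices of goods and the supplies of resources are constants. R. Polyak [7], [8] lets the prices $c(x)$ respond to the output $x\in\mathbb R^n_+$, and the supplies $b(\lambda)$ to the resource prices $\lambda\in\mathbb R^m_+$. Given an $m\times n$ matrix $A$, a point $y^*=(x^*;\lambda^*)$ of $\Omega=\mathbb R^n_+\times\mathbb R^m_+$ is a Nonlinear Equilibrium (NE) if

$$x^*\in\operatorname{Argmax}\{(c(x^*),x)\mid Ax\le b(\lambda^*),\ x\ge0\},\tag{1}$$

$$\lambda^*\in\operatorname{Argmin}\{(b(\lambda^*),\lambda)\mid A^T\lambda\ge c(x^*),\ \lambda\ge0\}.\tag{2}$$

The main result of [8], Theorem 4, concerns the EPG method, which is G. Korpelevich's extragradient method [5] applied to (1)-(2). Under a Lipschitz condition and strong monotonicity at $y^*$, it gives an explicit Q-linear ratio and the complexity bound $O(n^2\varkappa^{-1}\ln\varepsilon^{-1})$, where $\varkappa$ is the condition number.

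Linear convergence of the extragradient method for strongly monotone variational inequalities goes back at least to P. Tseng [9]. The shortest proofs we know for the method with two projections follow the classical argument (see [1, Section 12.1] and, for a compact version with the rate, [4, Section 2.1]). Their main work is an estimate for one step, obtained as follows:

a) write the optimality condition of the second projection and test it at $y^*$;

b) write the optimality condition of the first projection and test it at the new iterate;

c) convert the two scalar products into squared distances;

d) split off a cross term and bound it by the Cauchy-Schwarz and Young inequalities, so that the auxiliary distances cancel.

The proof in [8] follows the same route.

Our contribution is to replace a)-d) by a comparison of signs on the real line (Lemma 2). After it, the one-step estimate is a matter of opening two squares. No theory of projections is used, and neither the cross term nor the auxiliary distances appear. The shortcut relies on $\Omega$ being an orthant, as it always is for NE.

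We claim only the proof as new. After a change of variables, Lemma 2 is the orthant case of a known estimate for two projected steps, see [3, Lemma A.2] and A. Nemirovski's earlier lemma [6, Lemma 3.1]. We have not found the coordinatewise argument in the literature. The passage from the one-step estimate to convergence and to a rate is standard. Our ratio is smaller than that of [8], but it can also be obtained by optimizing the free parameter in [2, inequality (54)].

Section 2 lists the assumptions, and Section 3 derives the property of NE that we need. Section 4 contains the sign argument, the one-step estimate and the monotone case. Section 5 gives the rate and the complexity. The Appendix, which the proofs do not use, compares the orthant with a general convex set.

## 2 Basic Assumptions

Let $c:\mathbb R^n_+\to\mathbb R^n$ and $b:\mathbb R^m_+\to\mathbb R^m$. The pseudo-gradient at $y=(x;\lambda)\in\Omega$ is

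$$g(y)=\big(c(x)-A^T\lambda;\ Ax-b(\lambda)\big).$$

All norms are Euclidean. As in [8], we suppose that an NE $y^*$ exists and that

$$(b(\lambda)-b(\lambda^*),\lambda-\lambda^*)\ge\beta\|\lambda-\lambda^*\|^2\quad\forall\lambda\in\mathbb R^m_+,\tag{3}$$

$$(c(x)-c(x^*),x-x^*)\le-\alpha\|x-x^*\|^2\quad\forall x\in\mathbb R^n_+,\tag{4}$$

$$\|g(y)-g(y')\|\le L\|y-y'\|\quad\forall y,y'\in\Omega.\tag{5}$$

Here $L>0$ and $\alpha,\beta\ge0$. Strong monotonicity at $y^*$ means that $\alpha,\beta>0$. We put $\gamma=\min\{\alpha,\beta\}$ and $\varkappa=\gamma/L$.

For the complexity bound only, we adopt the cost model of [8]: $m\le n$, and one evaluation of $b$ or $c$ takes $O(n^2)$ operations.

In [8] the values of $b$ and $c$ are taken to be nonnegative. We do not require this. In fact, (4) with $\alpha>0$ makes $c_j$ negative when $x_j$ alone is increased far enough from $x^*$.

## 3 Equilibrium as a Complementarity Problem

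The following facts are known from [8]. We include a direct proof. It uses the LP duality theorem: feasible points of a dual pair of linear programs are both optimal if and only if their objective values are equal.

**Lemma 1.** *A point $y^*\in\Omega$ is an NE if and only if*

$$g(y^*)\le0,\qquad(g(y^*),y^*)=0.\tag{6}$$

*If (3)-(4) hold at an NE $y^*$, then*

$$(g(y),y-y^*)\le-\gamma\|y-y^*\|^2\quad\forall y\in\Omega.\tag{7}$$

*Proof.* The inequality $g(y^*)\le0$ says that $x^*$ and $\lambda^*$ are feasible in the dual pair (1)-(2). The number $(g(y^*),y^*)=(c(x^*),x^*)-(b(\lambda^*),\lambda^*)$ is the difference of their objective values. This proves the first statement.

By (6), $(g(y^*),y-y^*)\le0$ for $y\in\Omega$. Also, since the terms containing $A$ cancel,

$$(g(y)-g(y^*),y-y^*)=(c(x)-c(x^*),x-x^*)-(b(\lambda)-b(\lambda^*),\lambda-\lambda^*)\le-\gamma\|y-y^*\|^2.\tag{8}$$

The sum of these two inequalities is (7). □

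## 4 The Extra Pseudo-Gradient Method

Let $[u]_+$ be the vector obtained from $u$ by replacing its negative coordinates with zeros. From any $y_0\in\Omega$, the EPG method with step length $t>0$ generates

$$\hat y_s=[y_s+tg(y_s)]_+,\qquad y_{s+1}=[y_s+tg(\hat y_s)]_+.\tag{9}$$

The next lemma allows us to erase both pairs of brackets.

**Lemma 2.** *For all $u,v\in\mathbb R^N$ and $z\in\mathbb R^N_+$,*

$$\|[v]_+-z\|^2+\|[u]_+-v\|^2\le\|v-z\|^2+\|u-v\|^2.\tag{10}$$

*Proof.* Both sides are sums over coordinates, so let $N=1$.

If $u$ and $v$ are both negative, the left side is $z^2+v^2$, which is at most $(v-z)^2$ because $vz\le0$.

Otherwise (10) holds term by term, since replacing a negative number by zero brings it closer to every nonnegative number. In the first term $z\ge0$, and in the second either $v\ge0$ or $[u]_+=u$. □

Suppose that (3)-(5) hold, and put

$$\sigma=1-(tL)^2,\qquad\tau=2\gamma t.$$

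Take $u=y_s+tg(y_s)$, $v=y_s+tg(\hat y_s)$ and $z=y^*$ in (10). Opening the first two squares and then using (5) and (7), we get the one-step estimate

$$\begin{aligned}
\|y_{s+1}-y^*\|^2&\le\|y_s-y^*+tg(\hat y_s)\|^2-\|y_s-\hat y_s+tg(\hat y_s)\|^2+t^2\|g(y_s)-g(\hat y_s)\|^2\\
&=\|y_s-y^*\|^2-\|y_s-\hat y_s\|^2+2t(g(\hat y_s),\hat y_s-y^*)+t^2\|g(y_s)-g(\hat y_s)\|^2\\
&\le\|y_s-y^*\|^2-\sigma\|y_s-\hat y_s\|^2-\tau\|\hat y_s-y^*\|^2.
\end{aligned}\tag{11}$$

Korpelevich's limit point argument [5] now yields Theorem 3 of [8], which is stated there for $t<(\sqrt2L)^{-1}$. This result is not needed for the rate.

**Theorem 1.** *Let $b$ and $-c$ be monotone, let (5) hold, and suppose that an NE exists. Then for $0<t<L^{-1}$ the sequence $\{y_s\}$ converges to an NE.*

*Proof.* By monotonicity, (3)-(4) hold with $\alpha=\beta=0$ at every NE. So (11) shows that the distance from $y_s$ to each NE is nonincreasing and that $\sum_s\|y_s-\hat y_s\|^2<\infty$.

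Hence $\{y_s\}$ has a limit point $\bar y\in\Omega$, and $\bar y=[\bar y+tg(\bar y)]_+$ by (9) and continuity. This means that $g_i(\bar y)=0$ when $\bar y_i>0$ and $g_i(\bar y)\le0$ when $\bar y_i=0$. By (6), $\bar y$ is an NE. Therefore $\|y_s-\bar y\|$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. □

## 5 Rate and Complexity of the EPG Method

Items 1)-4) below are the four assertions of [8, Theorem 4].

**Theorem 2.** *Let (3)-(5) hold at an NE $y^*$ with $\alpha,\beta>0$. Then for every $y_0\in\Omega$, every $0<t<L^{-1}$ and every $s\ge0$,*

$$\|y_{s+1}-y^*\|^2\le\rho(t)\|y_s-y^*\|^2,\qquad\rho(t)=1-\frac{\sigma\tau}{\sigma+\tau}\in(0,1),\tag{12}$$

*where $\sigma=1-(tL)^2$ and $\tau=2\gamma t$. In particular:*

1) *for $0<t<(\sqrt2L)^{-1}$ we have $\|y_{s+1}-y^*\|^2\le q(t)\|y_s-y^*\|^2$, where*

$$q(t)=1-2\gamma t+\frac{4(\gamma t)^2}{1+2\gamma t-2(tL)^2}\quad\text{and}\quad0<\rho(t)<q(t)<1;$$

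2) *for $t=\frac1{2L}$ we have $q(t)=\dfrac{1+\varkappa}{1+2\varkappa}$;*

3) *for $t=\frac1{2L}$ and $\varkappa\le0.5$ we have $\|y_{s+1}-y^*\|\le\sqrt{1-0.5\varkappa}\,\|y_s-y^*\|$;*

4) *for $t=\frac1{2L}$, in the cost model of Section 2, reducing the initial error by a factor $\varepsilon\in(0,\frac12]$ takes $O(n^2\varkappa^{-1}\ln\varepsilon^{-1})$ operations.*

*Proof.* Let $d=y_s-\hat y_s$ and $e=\hat y_s-y^*$, so that $d+e=y_s-y^*$. Since $\sigma,\tau>0$,

$$\sigma\|d\|^2+\tau\|e\|^2=\frac{\sigma\tau\|d+e\|^2+\|\sigma d-\tau e\|^2}{\sigma+\tau}\ge\frac{\sigma\tau}{\sigma+\tau}\|y_s-y^*\|^2.$$

Substituting this into (11), and noting that $0<\frac{\sigma\tau}{\sigma+\tau}<\sigma<1$, proves (12). It remains to read off the constants.

1) With $\sigma'=1-2(tL)^2$ we have $q(t)=1-\tau+\frac{\tau^2}{\sigma'+\tau}=1-\frac{\sigma'\tau}{\sigma'+\tau}$. The last fraction increases with $\sigma'$, and $0<\sigma'<\sigma$. Hence $\rho(t)<q(t)<1$.

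2) Here $\sigma'=\frac12$ and $\tau=\varkappa$, so $q(t)=1-\frac{\varkappa}{1+2\varkappa}=\frac{1+\varkappa}{1+2\varkappa}$.

3) If $\varkappa\le0.5$, then $\frac{\varkappa}{1+2\varkappa}\ge0.5\varkappa$.

4) By (5) and (8) we have $\gamma\le L$, so $q(\frac1{2L})\le1-\varkappa/3\le\exp(-\varkappa/3)$. Thus $\|y_s-y^*\|\le\varepsilon\|y_0-y^*\|$ as soon as $s\ge6\varkappa^{-1}\ln\varepsilon^{-1}$. Each step (9) takes $O(n^2)$ operations. □

**Remark 1.** In [8], item 3) includes the value $\varkappa=0$. That case is (11) with $\tau=0$. For absolute accuracy $\varepsilon$ in item 4), replace $\varepsilon$ by $\varepsilon/\|y_0-y^*\|$. For a fixed starting point $y_0\ne y^*$ this does not change the order of the bound.

**Remark 2.** At $t=\frac1{2L}$ the ratio in (12) is $\frac{3+\varkappa}{3+4\varkappa}$. Consequently item 3) holds for all $\varkappa\le0.75$.

## 6 Appendix

To show what the orthant saves, we prove (10) for the projection $P$ on an arbitrary nonempty closed convex set $Q$. Let $p=P(u)$, $w=P(v)$ and $z\in Q$. Then

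$$\begin{aligned}
\|v-z\|^2-\|w-z\|^2&=\|v-w\|^2+2(v-w,w-z),\\
\|u-v\|^2-\|p-v\|^2&=\|u-p\|^2+2(u-p,p-w)-2(u-p,v-w).
\end{aligned}$$

The right sides add up to

$$2(v-w,w-z)+2(u-p,p-w)+\|(v-w)-(u-p)\|^2.$$

The first two terms are nonnegative by the optimality conditions of the two projections, so (10) holds with $P$ in place of $[\,\cdot\,]_+$.

This is the classical argument in condensed form: the three terms correspond to steps a), b) and d) of the Introduction. It shows that (11) and (12) remain true on $Q$ whenever (5) and (7) hold there with $y^*\in Q$ and $\gamma>0$. On $\Omega$, the comparison of signs makes this whole computation unnecessary.

## 7 Concluding Remarks

In [8] the simple shape of $\Omega$ is used to make each step cheap, while the analysis treats $\Omega$ as a general convex set. The same shape also shortens the analysis.

Without constraints there are no brackets in (9), and the first line of (11) is an equality. Lemma 2 says that cutting negative outputs and prices off at zero turns this equality into an inequality in the favorable direction. Both the convergence of the EPG method in the monotone case and its Q-linear rate under strong monotonicity at $y^*$ follow from that observation.
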